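# Non-parametric density estimation along a random walk on the circle: minimax rates and Diophantine approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under weak dependence a density of smoothness $p$ can be estimated with quadratic risk $n^{-2p/(2p+1)}$, the minimax rate for independent data. We ask whether this rate is still minimax when the dependence structure is held fixed. The observations are quantile transforms of a geometrically mixing random walk on the circle, whose steps have a smooth positive density on $[0,\theta]$. For every $\theta$ and $p>1$ we determine the minimax risk up to a factor $n^{o(1)}$, and up to logarithms unless $\theta$ is a Liouville number. The rate for independent data is minimax if and only if $\theta$ is rational. For almost every $\theta$ the exponent is
$$\max\Big\{\frac{p(3p+5)}{2(p+1)(p+2)},\ \frac{p(2p+3)}{(p+2)^2}\Big\},$$
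which exceeds one when $p>(1+\sqrt{17})/2$. The estimator needs neither $\theta$ nor the step density, while the lower bound holds when both are known.

## 1 Introduction

We consider the estimation of a density $f$ on $[0,1)$ from observations $X_i=F^{-1}(U_i)$. Here $F$ is the distribution function of $f$, and $(U_i)$ is a stationary process with uniform marginals. Asin and Johannes (2016) show that a series estimator with a data-driven dimension has, for smoothness $p$, a risk of order $\min_m\max(m^{-2p},m/n)$. They require quickly decaying $\beta$-mixing coefficients and a uniform $L^2$ bound on the densities of pairs. Their lower bound concerns independent observations. Their simulations, which follow Gannaz and Wintenberger (2010), hold a dependent process $(U_i)$ fixed and change only $F$. This suggests a question: *for a fixed process satisfying their assumptions, is $m/n$ still the unavoidable cost of estimating $m$ Fourier coefficients?*

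We answer it for random walks on the circle with steps in $[0,\theta]$. The dimension $m$ must be replaced by
$$\sum_{k=1}^m\min\Big\{1,\ \frac{\tau_nk^2}{\operatorname{dist}(k\theta,\mathbb Z)^2}\Big\},\qquad \tau_n=n^{-(p+1)/(p+2)}.$$
This is a smoothed count of the fractions $j/k$, $k\le m$, within distance $\sqrt{\tau_n}$ of $\theta$. The minimax rate therefore depends on the arithmetic of $\theta$, although the mixing bounds are locally uniform in $\theta$. For irrational $\theta$, no rule for choosing the dimension makes the series estimator rate-optimal.

Earlier upper bounds for mixing sequences and Markov chains give the rate for independent data; see Viennet (1997), Comte and Merlevède (2002), Lacour (2008) and Lerasle (2009). Chen, Wu and Yi (2009) use a parametric copula of a Markov chain to estimate smooth functionals of its marginal efficiently. They assume a positive, smooth copula density, which excludes our model. In time series with a convolution structure the marginal density can be estimated root-$n$ consistently (Schick and Wefelmeyer, 2007; Truquet, 2016). No such structure is imposed on $f$ here. To our knowledge, neither a rate faster than $n^{-2p/(2p+1)}$ nor a matching lower bound was known for the chains we study.

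Several ideas are borrowed. Counting observations beyond a preliminary boundary is a device for estimating functionals of a support (Korostelev and Tsybakov, 1993; Gayraud, 1997; see also Reiß and Selk, 2017). The equation we invert is the cohomological equation of circle dynamics (Herman, 1979). Its small divisors also govern boxcar deconvolution in Gaussian white noise (Johnstone and Raimondo, 2004), the closest statistical precedent we know. Our lower bound adapts two devices from proofs of the Mermin–Wagner theorem. They are the two-sided shift of Pfister (1981) and the freezing of a sparse set of singular interactions (Ioffe, Shlosman and Velenik, 2002; for hard constraints, Richthammer, 2007, and Miłoś and Peled, 2015).

Section 2 introduces the model, the rate and the estimator. Section 3 treats series estimators and rational $\theta$. Section 4 contains the bounds for general $\theta$ and the main theorem. The text explains the main steps, and the proofs are in the Appendix.

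## 2 Model assumptions and notations

### 2.1 Assumptions and notations

Functions on $\mathbb T=[0,1)$ are extended periodically, and distribution functions by $F(x+1)=F(x)+1$. We write $\|\cdot\|$ for the norm of $L^2(\mathbb T)$ and set
$$|x|_{\mathbb T}=\operatorname{dist}(x,\mathbb Z),\qquad e_k(x)=e^{2\pi\mathrm ikx},\qquad [\varphi]_k=\int_0^1\varphi\, e_{-k}.$$
For $p=l+\alpha$, with $l$ an integer and $0<\alpha\le1$, the norm $\|\varphi\|_{C^p}$ is $\max_{j\le l}\|\varphi^{(j)}\|_\infty$ plus the $\alpha$-Hölder constant of $\varphi^{(l)}$. By Jackson's theorem,
$$\sum_{|k|>m}|[\varphi]_k|^2\le C\|\varphi\|_{C^p}^2m^{-2p}.\tag{2.1}$$

Fix $p>1$, $r>0$ and $L>2$. We make two assumptions.

**(A1)** The density $f$ belongs to $\mathcal F=\{f:\int_0^1 f=1,\ \tfrac12\le f\le2,\ \|f-1\|_{C^p}\le r\}$.

**(A2)** The step density $w$ vanishes outside $[0,\theta]$, where $1/L\le\theta\le1-1/L$. On $[0,\theta]$ it is twice continuously differentiable, with $1/L\le w\le L$ and $|w'|,|w''|\le L$.

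We use Hölder balls in place of the ellipsoids of Asin and Johannes because a support boundary will have to be controlled uniformly. Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $p,r,L$.

### 2.2 Observations

Let $U_1$ be uniform on $\mathbb T$, and let $\xi_1,\xi_2,\dots$ be iid with density $w$, independent of $U_1$. Set $U_{i+1}=U_i+\xi_i \bmod 1$. We observe $X_i=F^{-1}(U_i)$ for $1\le i\le n$. These are the phases of the events of a trend-renewal process (Lindqvist, Elvebakk and Heggland, 2003) with periodic trend $f$. The maximal risk and the minimax risk are
$$\mathcal R_n[\tilde f\mid w]=\sup_{f\in\mathcal F}\mathbb E\|\tilde f-f\|^2,\qquad \mathcal R_n^*(w)=\inf_{\tilde f}\mathcal R_n[\tilde f\mid w].$$
The estimators in the infimum may depend on $w$.

Put $\Delta_i=(X_{i+1}-X_i)\bmod 1$ and $\xi_i(\varphi)=\int_{X_i}^{X_i+\Delta_i}\varphi$. Then $\xi_i(f)=\xi_i$, and the sample has density
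$$\prod_{i\le n}f(X_i)\prod_{i<n}w(\xi_i(f)).\tag{2.2}$$

**Lemma 2.1.** *Under (A2) the following hold.*

1. *For some $k_0$ depending only on $L$, the $k_0$-step transition density of $(U_i)$ is at least $c$.*
2. *$\operatorname{Var}\sum_{i\le n}\varphi(U_i,U_{i+1})\le Cn\operatorname{Var}\varphi(U_1,U_2)$ for every square integrable $\varphi$.*
3. *If $\int\varphi=0$ and $|\varphi|\le1$, then $\mathbb E|\sum_{i\le n}\varphi(U_i)|^2\ge cn\|\varphi\|^2$ and $\mathbb E|\sum_{i\le n}\varphi(U_i)|^4\le Cn^2$.*

By the first assertion, $(X_i)$ is geometrically $\beta$-mixing. The densities of all pairs are bounded by $4L$. Thus the dependence assumptions of Asin and Johannes hold uniformly under (A1) and (A2).

### 2.3 Methodology and background

For $\tau>0$ define
$$N_m(\theta,\tau)=\sum_{k=1}^m\min\Big\{1,\frac{\tau k^2}{|k\theta|_{\mathbb T}^2}\Big\},\qquad \Psi_n(\theta,\tau)=\min_{m\ge1}\max\Big\{m^{-2p},\frac{N_m(\theta,\tau)}n\Big\},\tag{2.3}$$
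where a summand equals one if $k\theta\in\mathbb Z$. The function $\Psi_n$ is non-decreasing in $\tau$, and $\Psi_n(\theta,s\tau)\le s\Psi_n(\theta,\tau)$ for $s\ge1$. Set
$$\tau_n=n^{-(p+1)/(p+2)},\qquad M=\lceil n^{1/(p+2)}\rceil,\qquad \Psi_n(\theta)=\Psi_n(\theta,\tau_n).$$
Let $m^*$ be the smallest $m$ with $N_m(\theta,\tau_n)/n\ge m^{-2p}$.

**Lemma 2.2.** *For large $n$ and all $\theta$,*
$$n^{1/(2p+1)}\le m^*\le2M,\qquad (m^*)^{-2p}\le\Psi_n(\theta)\le4^p(m^*)^{-2p}.$$
*If $\theta$ is irrational, then $\Psi_n(\theta,\tau_n\log n)=o(n^{-2p/(2p+1)})$.*

**Illustration 2.3.** We follow three configurations.

**(r)** If $\theta$ is rational, then $\Psi_n(\theta)\asymp n^{-2p/(2p+1)}$.

**(d)** Suppose that $\inf_{k\ge1} k^{1+\epsilon}|k\theta|_{\mathbb T}>0$ for every $\epsilon>0$. This holds for almost every $\theta$ and, by Roth's theorem, for every algebraic irrational. Then $\Psi_n(\theta)=n^{-\gamma(p)+o(1)}$, where, with $p_0=(1+\sqrt{17})/2$,
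$$\gamma(p)=\frac{p(3p+5)}{2(p+1)(p+2)}\quad(1<p\le p_0),\qquad \gamma(p)=\frac{p(2p+3)}{(p+2)^2}\quad(p\ge p_0).$$

**(l)** If $\theta$ is a Liouville number, then $-\log\Psi_n(\theta)/\log n$ has lower limit $2p/(2p+1)$ and upper limit $2p/(p+2)$.

The series estimator is
$$\hat f_m=\sum_{|k|\le m}\widehat{[f]}_ke_k,\qquad \widehat{[f]}_k=\frac1n\sum_{i\le n}e_{-k}(X_i).$$
It ignores the constraints $\xi_i(f)\le\theta$ in (2.2). Our estimator uses them in two steps, one for each half of the sample.

**Pilot estimator.** Let $n_1=\lfloor n/2\rfloor$. Let $\bar f$ be the series estimator of dimension $\lceil n^{1/(2p+1)}\rceil$ computed from $X_1,\dots,X_{n_1}$. Partition $\mathbb T$ into arcs of length $h$, where $1/h=\lfloor(n/(A\log n))^{1/(p+2)}\rfloor$. Call $(f_1,\vartheta)\in\mathcal F\times[1/L,1-1/L]$ *admissible* if every arc $I$ satisfies
$$0\le\min\{\vartheta-\xi_i(f_1):\ i<n_1,\ X_i\in I\}\le h^{p+1},$$
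with $\min\emptyset=\infty$. The admissible pairs form a compact set. Choose measurably among them a pair $(f_0,\theta_0)$ minimising $\|f_0-\bar f\|$. Let $F_0$ be the distribution function of $f_0$, and put $H=F\circ F_0^{-1}$.

**Lemma 2.4.** *There are constants $A$ and $C_0$, depending only on $p,r,L$, such that the following holds for large $n$. The event $\Omega$ that $(f,\theta)$ is admissible has probability at least $1-n^{-2}$. On $\Omega$,*
$$\|f_0-f\|\le2\|\bar f-f\|,\qquad \sup_y|H(y+\theta_0)-H(y)-\theta|\le C_0h^{p+1}.$$

**Corrected estimator.** Put $b=4C_0h^{p+1}$, $\theta_1=\theta_0-b$ and $Y_i=F_0(X_i)$. For a fixed pilot, $Y_i$ has density $g=H'$, and $f=(g\circ F_0)f_0$. The function
$$z(y)=\theta-H(y+\theta_1)+H(y)$$
satisfies the exact identity
$$2\pi\mathrm ik\,[z]_k=(1-e_k(\theta_1))\,[g]_k.\tag{2.4}$$
Moreover, $\xi_i(f_0)>\theta_1$ if and only if $\xi_i>\theta-z(Y_i)$. This event is rare, so counting its occurrences estimates $[z]_k$ with variance much smaller than $1/n$.

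Let $\operatorname{Av}$ denote the average over $n_1<i<n$. Define
$$\hat A_k=\operatorname{Av}\big(\mathbf 1\{\xi_i(f_0)>\theta_1\}\,e_{-k}(Y_i)\big),\qquad \hat w=b^{-1}\operatorname{Av}\mathbf 1\{\theta_1-b<\xi_i(f_0)\le\theta_1\},$$
and truncate $\hat w$ to $[1/L,L]$. For $k\ne0$ set
$$\hat g_k=\begin{cases}\dfrac{2\pi\mathrm ik\,\hat A_k}{\hat w\,(1-e_k(\theta_1))}&\text{if }|k\theta_1|_{\mathbb T}>|k|\sqrt b,\\[2ex] \operatorname{Av}\,e_{-k}(Y_i)&\text{otherwise.}\end{cases}$$
Let $\hat m$ be the smallest minimiser in the definition of $\Psi_n(\theta_1,b)$. The final estimator is
$$\hat f=f_0\cdot\Big(1+\sum_{0<|k|\le\hat m}\hat g_k\,e_k\circ F_0\Big),\tag{2.5}$$
truncated to $[0,2]$. If no pair is admissible, we set $\hat f=1$. The construction depends on $p,r,L$, but not on $\theta$ or $w$.

## 3 The rate of independent observations

Series estimators behave as they do for independent data, whatever the value of $\theta$.

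**Proposition 3.1 (Series estimators).** *Assume (A2), and let $m=\lceil n^{1/(2p+1)}\rceil$. Then*
$$\mathcal R_n[\hat f_m\mid w]\le Cn^{-2p/(2p+1)}.$$
*For every data-driven dimension $\tilde m$ we have $\mathcal R_n[\hat f_{\tilde m}\mid w]\ge cn^{-2p/(2p+1)}$.*

If $\theta=j/q$, a perturbation of $f=1$ with period $1/q$ leaves the support of the sample unchanged. The constraints then carry no information about that perturbation.

**Proposition 3.2 (Lower bound).** *Assume (A2) with rational $\theta$. Then $\mathcal R_n^*(w)\ge cn^{-2p/(2p+1)}$, where $c$ also depends on the denominator of $\theta$.*

## 4 Arbitrary step range

### 4.1 Upper bound

The empirical estimator of $[g]_k$ has variance of order $1/n$. Inverting (2.4) gives a squared error of order $bk^2/(n|k\theta_1|_{\mathbb T}^2)$. The estimator (2.5) uses the better of the two at each frequency.

**Proposition 4.1 (Upper bound).** *There is an $n_0=n_0(p,r,L)$ such that, for all $n\ge n_0$ and all $w$ satisfying (A2),*
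$$\mathcal R_n[\hat f\mid w]\le C\,\Psi_n(\theta,\tau_n\log n)\le C(\log n)\,\Psi_n(\theta).$$

### 4.2 Lower bound

A fixed perturbation that moves the support boundary by much more than $1/n$ is exposed by a violated constraint. Yet we need to hide displacements of order $\sqrt{\tau_n/n}$, which is much larger. We therefore put a Gaussian prior on $F$ and mark a sparse random set of nearly active constraints. We then shift the posterior in a data-dependent direction that leaves the marked constraints almost unchanged.

Let $R_n$ be the largest integer $R\le\log n$ such that $|j\theta|_{\mathbb T}>6/M$ for $1\le j\le R$. For irrational $\theta$ we have $R_n\to\infty$. If in addition $\theta$ is not a Liouville number, then $R_n=\lfloor\log n\rfloor$ for large $n$.

**Proposition 4.2 (Lower bound).** *Assume (A2) with irrational $\theta$. For all sufficiently large $n$,*
$$\mathcal R_n^*(w)\ge c\,n^{-1/R_n}(\log n)^{-2\lceil p\rceil-9}\,\Psi_n(\theta).$$

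### 4.3 Minimax rates

Propositions 3.2, 4.1 and 4.2 together give the main result.

**Theorem 4.3.** *Let $p>1$. For every $w$ satisfying (A2), both $\mathcal R_n^*(w)$ and $\mathcal R_n[\hat f\mid w]$ equal $n^{o(1)}\Psi_n(\theta)$. If $\theta$ is not a Liouville number, then for large $n$*
$$c(\log n)^{-2\lceil p\rceil-9}\,\Psi_n(\theta)\le\mathcal R_n^*(w)\le\mathcal R_n[\hat f\mid w]\le C(\log n)\,\Psi_n(\theta).$$

Combining these bounds with Lemma 2.2, Illustration 2.3 and Proposition 3.1 gives explicit rates.

**Corollary 4.4.** *Under the same assumptions the following hold.*

1. *If $\theta$ is rational, then $\mathcal R_n^*(w)\asymp n^{-2p/(2p+1)}$.*
2. *If $\theta$ is irrational, then $\mathcal R_n^*(w)=o(n^{-2p/(2p+1)})$, and no series estimator $\hat f_{\tilde m}$ is rate-optimal.*
3. *For almost every $\theta$, and for every algebraic irrational $\theta$, we have $\mathcal R_n^*(w)=n^{-\gamma(p)+o(1)}$.*
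4. *If $\theta$ is a Liouville number, then $-\log\mathcal R_n^*(w)/\log n$ has lower limit $2p/(2p+1)$ and upper limit $2p/(p+2)$.*

For example, take uniform steps and $p=2$. The exponent is $4/5$ for $\theta=7/10$, and $11/12$ for $\theta=1/\sqrt2$. For $p=3$ the two exponents are $6/7$ and $27/25$. In the last case the whole density is estimated faster than the rate $1/n$ of regular parametric models.

**Conclusions and perspectives.** The rate for independent data remains optimal in the worst case over (A2), since that class contains rational $\theta$. For an individual walk it is optimal only on a countable set of step ranges. We have not determined the exact logarithmic factors or the rates over Sobolev ellipsoids. Our estimator adapts to the dependence but uses $p$ and $r$, and adaptation to these remains open.

## A Appendix: Proofs of Section 2

**Proof of Lemma 2.1.** We have $w\ge L^{-1}\mathbf 1_{[0,1/L]}$. A sufficiently high convolution power of this minorant is continuous and positive on a closed interval of length one. This proves 1.

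The transition operator $P$ is diagonal in the Fourier basis. By 1, its eigenvalues on centred functions have modulus at most $\rho=(1-c)^{1/k_0}<1$. The covariance at lag $j\ge1$ in 2 is therefore at most $\rho^{j-1}\operatorname{Var}\varphi(U_1,U_2)$ in modulus, which proves 2.

In 3, the spectral density of $(\varphi(U_i))$ is a mixture, with weights $|[\varphi]_k|^2$, of Poisson kernels bounded below by $(1-\rho)/(1+\rho)$. This gives the first bound. By 1, the function $\chi=\sum_{j\ge0}P^j\varphi$ is bounded by $C$. Since $\varphi=\chi-P\chi$, the sum is a martingale with bounded increments plus a bounded term. Burkholder's inequality gives the second bound. ∎

**Proof of Lemma 2.2.** The inequality $N_m\le m$ gives $m^*\ge n^{1/(2p+1)}$. Since $p>1$, we have $\tau_nM^2\to0$. Hence, for large $n$,
$$\frac{N_{2M}(\theta,\tau_n)}n\ge\frac{\tau_nM^3}{3n}\ge\frac{M^{-2p}}3\ge(2M)^{-2p},$$
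so $m^*\le2M$. By monotonicity, $(m^*)^{-2p}\le\Psi_n(\theta)\le(m^*-1)^{-2p}\le 4^p(m^*)^{-2p}$.

Let $\theta$ be irrational. Fix $s>1$ and put $m=\lceil sn^{1/(2p+1)}\rceil$. Then $m^2\tau_n\log n\to0$, and equidistribution of $(k\theta)$ gives $N_m(\theta,\tau_n\log n)=o(m)$. Therefore
$$\limsup_n n^{2p/(2p+1)}\Psi_n(\theta,\tau_n\log n)\le s^{-2p}.$$
Let $s\to\infty$. ∎

**Proof of Illustration 2.3.** Write $\tau=\tau_n$ and $N_m=N_m(\theta,\tau)$.

(r) If $\theta$ has denominator $q$, then $\lfloor m/q\rfloor\le N_m\le m$.

(d) Let $n^{1/(2p+1)}-1\le m\le2M$, put $x=m^2\sqrt\tau$, and fix a small $\epsilon>0$. Constants may depend on $\theta$ and $\epsilon$. The points $k\theta$, $0\le k\le m$, are $cm^{-1-\epsilon}$-separated on $\mathbb T$. With $y=Cm^\epsilon x$, this gives
$$N_m\le2\sum_{j\ge1}\min(1,y^2/j^2)\le C\min(y,y^2).$$

Under the hypothesis of (d), the discrepancy of $(k\theta)_{k\le m}$ is $O(m^{-1+\epsilon/2})$ (Kuipers and Niederreiter, 1974, Chapter 2, Theorem 3.2). Put $\eta=\max(m\sqrt\tau,m^{\epsilon-1})$, which tends to zero. At least $cm\eta$ integers $k\in(m/2,m]$ then satisfy $|k\theta|_{\mathbb T}\le\eta$. Hence
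$$N_m\ge c\tau m^3/\eta\ge cm^{-\epsilon}\min(x,x^2).$$

Thus $N_m=n^{o(1)}\min(m^2\sqrt\tau,m^4\tau)$ in this range of $m$. Applying this at $m^*$ and $m^*-1$ yields
$$m^*=n^{o(1)}\max\big\{(n/\sqrt\tau)^{1/(2p+2)},\ (n/\tau)^{1/(2p+4)}\big\}.$$
By Lemma 2.2, the exponent is the larger of the two expressions for $\gamma(p)$. The first is at least the second exactly when $p^2-p-4\le0$.

(l) By Lemma 2.2, all limit points lie between the two stated values. Take reduced fractions $j/q$ with $\epsilon=|\theta-j/q|\to0$ and $q=\epsilon^{-o(1)}$.

First let $n$ be the largest integer with $\sqrt{\tau_n}\ge\epsilon$. Every multiple of $q$ contributes one to $N_m$, and $q=n^{o(1)}$. Hence $\Psi_n(\theta)=n^{-2p/(2p+1)+o(1)}$ along this sequence.

Next let $m=\lfloor1/(2q\epsilon)\rfloor$ and $n=\lceil m^{p+2}\rceil$. For $k\le m$ we have $|k\theta|_{\mathbb T}=k\epsilon$ if $q$ divides $k$, and $|k\theta|_{\mathbb T}\ge1/(2q)\ge k\epsilon$ otherwise. Hence $N_m\le m\tau/\epsilon^2=\tau m^{3+o(1)}$. Along this sequence, $\Psi_n(\theta)\le m^{-2p+o(1)}=n^{-2p/(p+2)+o(1)}$. ∎

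**Proof of Lemma 2.4.** We always have $\theta-\xi_i(f)\ge0$. Fix an arc $I$. By Lemma 2.1 and (A2), each stretch of $k_0+1$ steps contains an index $i$ with $X_i\in I$ and $\theta-\xi_i\le h^{p+1}$, with conditional probability at least $ch^{p+2}$ given the past. Consequently, for $A$ large enough,
$$\mathbb P(\Omega^c)\le h^{-1}\exp(-cnh^{p+2})\le n^{-2}.$$
On $\Omega$ we have $\|f_0-\bar f\|\le\|f-\bar f\|$, which gives the first inequality.

Let $T=F^{-1}(F+\theta)$, $T_0=F_0^{-1}(F_0+\theta_0)$ and $E=T_0-T$. By (A1), $E$ is periodic and $\|E\|_{C^{p+1}}\le C$. The number $\theta-\xi_i(f)$ equals $T(X_i)-X_i-\Delta_i$ times a factor in $[1/2,2]$. The same is true with $(f_0,\theta_0,T_0)$ in place of $(f,\theta,T)$.

On $\Omega$ both pairs are admissible. Each arc therefore contains a point where $E\le2h^{p+1}$ and a point where $E\ge-2h^{p+1}$. By continuity it contains a point where $|E|\le2h^{p+1}$.

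Given $x$, choose such points in $\lceil p\rceil+1$ alternate arcs next to $x$. They are $h$-separated and lie within $Ch$ of $x$. At these points, the Taylor polynomial of $E$ at $x$ of degree $\lceil p\rceil$ is $O(h^{p+1})$. Lagrange's formula gives $|E(x)|\le Ch^{p+1}$. Finally, for $y=F_0(x)$,
$$|H(y+\theta_0)-H(y)-\theta|=|F(T_0(x))-F(T(x))|\le2|E(x)|.\qquad∎$$

## B Appendix: Proofs of Section 3

**Proof of Proposition 3.1.** By (2.1) and Lemma 2.1, the risk of $\hat f_m$ is at most $C(m^{-2p}+m/n)$.

For the second claim, take $f(x)=1+cm^{-p}\cos(2\pi(m+1)x)$, which belongs to $\mathcal F$ for small $c$. Put $Z_k=|\widehat{[f]}_k|^2$ for $1\le k\le m$. If $\tilde m\le m$, the loss is at least $cm^{-2p}\ge c'm/n$. Otherwise it is at least $\sum_{k\le m}Z_k$. In both cases it is at least $c\sum_{k\le m}\min(1/n,Z_k)$.

Lemma 2.1 gives $\mathbb EZ_k\ge c/n$ and $\mathbb EZ_k^2\le C/n^2$. The Paley–Zygmund inequality then gives $\mathbb E\min(1/n,Z_k)\ge c/n$. Summing over $k$ completes the proof. ∎

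**Proof of Proposition 3.2.** Let $q$ be the denominator of $\theta$ and $m=\lceil n^{1/(2p+1)}\rceil$. Fix a non-zero $\chi\in C_c^\infty(0,1)$. For $\varepsilon\in\{0,1\}^{\mathbb Z/m\mathbb Z}$ put
$$F_\varepsilon(x)=x+\eta\, m^{-p-1}\sum_{j\in\mathbb Z}\varepsilon_{j\bmod m}\,\chi(qmx-j).$$
For a small constant $\eta$, all the densities $f_\varepsilon=F_\varepsilon'$ belong to $\mathcal F$.

Since $F_\varepsilon(x+\theta)=F_\varepsilon(x)+\theta$, the transition densities $f_\varepsilon(y)w(F_\varepsilon(y)-F_\varepsilon(x))$ have the common support $0\le y-x\le\theta$. They are bounded below on it. Changing one coordinate of $\varepsilon$ changes them by at most $C\eta m^{-p}$, and only where $x$ or $y$ lies in a set of measure $1/m$.

Use the chain rule, and bound each Kullback–Leibler divergence by the $\chi^2$-divergence. The divergence between neighbouring sample laws is then at most $C\eta^2nm^{-2p-1}$, which is at most $1/2$ for small $\eta$. By Pinsker's inequality their total variation distance is at most $1/2$.

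The $m$ perturbations of the density have disjoint supports and squared norms of order $m^{-2p-1}$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) bounds the minimax risk below by a constant times the sum of these squared norms, that is, by $cm^{-2p}$. ∎

## C Appendix: Proofs of Section 4

### C.1 Proof of Proposition 4.1

The event $\Omega^c$ contributes at most $4n^{-2}$ to the risk. By Lemma 2.2 this is at most $C\Psi_n(\theta)$.

Condition on the first half of the sample, and assume $\Omega$. The conditional density of $U_{n_1+1}$ is at most $L$. The conditional law of the second half is therefore at most $L$ times its stationary law. It suffices to bound the loss under the stationary law with the pilot fixed. We denote this expectation by $\mathbb E_0$.

The density $g=(f/f_0)\circ F_0^{-1}$ satisfies $1/4\le g\le4$ and $\|g\|_{C^p}\le C$. Put $\delta=\|g-1\|$, so that $\delta^2\le2\|f-f_0\|^2$. Integrating the expression in Lemma 2.4 over $y$ gives $|\theta_0-\theta|\le b/4$. That lemma and the bounds on $g$ also give
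$$0\le z\le5b.\tag{C.1}$$

The step $\xi_i$ is independent of $Y_i$. By (C.1) and (A2),
$$\mathbb P_0(\xi_i(f_0)>\theta_1\mid Y_i=y)=\int_{\theta-z(y)}^\theta w=w(\theta)z(y)+O(b^2).$$
Hence $\mathbb E_0\hat A_k=w(\theta)[z]_k+O(b^2+b\delta)$. By Lemma 2.1, the variance of $\hat A_k$ is at most $Cb/n$.

Given $Y_i=y$, the event counted by $\hat w$ says that $\xi_i$ lies in a subinterval of $[\theta-9b,\theta]$ of length $\int_{\theta_1-b}^{\theta_1}g(y+s)\,ds$. Since $|\int g(y)g(y+s)\,dy-1|\le\delta^2$, its unconditional probability is $b\{w(\theta)+O(b+\delta^2)\}$. As $\delta$ is bounded, Lemma 2.1 gives
$$\mathbb E_0(\hat w-w(\theta))^2\le C\{(nb)^{-1}+b^2+\delta^2\}.$$
Using $\hat w\ge1/L$, $|[z]_k|\le5b$ and $nb^3\le C$, we obtain
$$\mathbb E_0\big|\hat A_k/\hat w-[z]_k\big|^2\le C\,\frac bn\,(1+nb\delta^2).$$

Now use (2.4) and $|1-e_k(\theta_1)|\ge4|k\theta_1|_{\mathbb T}$. The empirical coefficients are unbiased with variance at most $C/n$. In both cases of the definition of $\hat g_k$, therefore,
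$$\mathbb E_0|\hat g_k-[g]_k|^2\le\frac Cn\min\Big\{1,\frac{bk^2}{|k\theta_1|_{\mathbb T}^2}\Big\}(1+nb\delta^2).$$
By (2.1), the choice of $\hat m$ and a change of variables,
$$\mathbb E_0\|\hat f-f\|^2\le C\,\Psi_n(\theta_1,b)\,(1+nb\delta^2).$$

Since $|\theta_1-\theta|\le2b$ and $b\le1$, the numbers $\max(|k\theta_1|_{\mathbb T},k\sqrt b)$ and $\max(|k\theta|_{\mathbb T},k\sqrt b)$ are within a factor of three of each other. Thus
$$\Psi_n(\theta_1,b)\le9\Psi_n(\theta,b)\le C\Psi_n(\theta,\tau_n\log n).$$
Finally, Lemma 2.4 and Proposition 3.1 give $\mathbb E[nb\delta^2\mathbf 1_\Omega]\le Cb\,n^{1/(2p+1)}\le C$. Taking the expectation over the first half completes the proof. ∎

### C.2 Proof of Proposition 4.2

Write $\tau=\tau_n$, $R=R_n$ and $\nabla\varphi=\varphi(\cdot+\theta)-\varphi$. Set
$$d=\lceil p\rceil+2,\qquad\lambda=\frac1{\log n},\qquad\kappa=\lambda n^{-1/R},\qquad t=\kappa\tau,\qquad\epsilon^2=\kappa\lambda^{2d+2}.$$
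We have $\kappa\to0$, $\kappa=n^{-o(1)}$, $R\lambda\le1$ and $n\tau\le M\le2n\tau$. By the definition of $m^*$ we can choose numbers
$$0<u_k\le\frac1n\min\Big\{1,\frac{\tau k^2}{|k\theta|_{\mathbb T}^2}\Big\}\quad(1\le k\le m^*),\qquad \sum_{k\le m^*}u_k=(m^*)^{-2p}.\tag{C.2}$$
Put $u_k=0$ for $k>m^*$. All $o(1)$ terms below are uniform in $k\le m^*$ and in the estimator.

**Step 1: the prior.** With independent standard normal variables $Z_j,Z_j'$, let $\Pi$ be the law of
$$D(x)=\lambda\sum_{j\ge1}\sigma_j\sqrt2\,(Z_j\cos2\pi jx+Z_j'\sin2\pi jx),\qquad \sigma_j^2=\frac{u_j}{j^2}+\frac\tau n\Big(1+\frac jM\Big)^{-2d}.$$
The associated function is $f_D=1+D'$. We claim that, with probability $1-o(1)$,
$$\|D'\|_{C^p}\le\min(r,1/4),\qquad\|\nabla D\|_\infty\le\tau.\tag{G1}$$

We use two classical facts. A centred Gaussian trigonometric polynomial of degree $N$, with pointwise variance at most $s^2$, has expected supremum norm at most $Cs\sqrt{\log 2N}$. Every trigonometric polynomial $\varphi$ of degree $N$ satisfies Bernstein's inequality $\|\varphi\|_{C^p}\le CN^p\|\varphi\|_\infty$.

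Write $D=\lambda(D_1+D_2)$ in law, according to the two terms of $\sigma_j^2$. By (C.2), the pointwise variance of $D_1'$ is at most $C(m^*)^{-2p}$. That of $\nabla D_1$ is at most $Cm^*\tau/n\le C\tau^2$.

Split $D_2$ into the frequency blocks $j\le M$ and $2^{l-1}M<j\le2^lM$, $l\ge1$. Block $l\ge0$ has pointwise variance at most $C\tau^22^{l(1-2d)}$. Since $M^{p+1}\tau\le C$ and $d>p+3/2$, summing over the blocks gives
$$\mathbb E\|D'\|_{C^p}+\tau^{-1}\mathbb E\|\nabla D\|_\infty\le C\lambda\sqrt{\log n}=o(1).$$
The claim follows from Markov's inequality.

**Step 2: marking the constraints.** Call $s_i=\theta-\xi_i(f_D)$ the *slack* of step $i$. Fix a smooth non-decreasing function $\zeta$ that equals $0$ on $(-\infty,0]$ and $\pi/2$ on $[1,\infty)$. Put
$$\chi_0(s)=\sin\zeta(s/t),\qquad\chi_1(s)=\cos\zeta(s/t).$$
Given $D$ and the sample, draw independent marks $\iota_i\in\{0,1\}$ with $\mathbb P(\iota_i=1)=\chi_1^2(s_i)$. Let $S=\{i<n:\iota_i=1\}$. Marked steps have slack at most $t$.

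Extend $w$ from $[0,\theta]$ to a positive function $\tilde w$ on $[0,1]$ with $|(\log\tilde w)''|\le C$. If $\|D'\|_\infty\le1/2$, the pair $\omega=(X,S)$ has density
$$\ell_D(\omega)=\prod_{i\le n}f_D(X_i)\prod_{i<n}\tilde w(\theta-s_i)\,\chi_{\iota_i}^2(s_i)\prod_{i\in S}\mathbf 1\{s_i\ge0\}.\tag{C.3}$$
Unmarked steps need no indicator, because $\chi_0$ vanishes on $(-\infty,0]$. For all other $D$ set $\ell_D=0$. The measure $Q=\ell_D(\omega)\,\Pi(dD)\,d\omega$ has total mass between $1-o(1)$ and $1$.

Take the indicator of the $1/M$-neighbourhood of $\{X_i:i\in S\}$. Convolve it with a fixed smooth probability density, rescaled to have support in $[-1/M,1/M]$. The resulting function $a:\mathbb T\to[0,1]$ equals one at the marked points and vanishes at distance $2/M$ or more from all of them. It satisfies $\|a^{(l)}\|_\infty\le CM^l$ for $l\le d$.

Let $G$ be the event on which (G1) and the following conditions hold:
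$$\prod_{j=0}^Ra(x+j\theta)=0\quad\text{for all }x,\tag{G2}$$
$$|S|\le\frac M{128},\qquad\min_is_i\ge\frac\tau{\sqrt n},\qquad\sum_{i<n}\frac{\mathbf 1\{s_i\le2t\}}{\chi_{\iota_i}^2(s_i)}\le nt\log n.\tag{G3}$$
We show that $Q(G)=1-o(1)$.

Given $D$, the slacks are iid with density at most $L$. Hence $\mathbb E|S|\le L\kappa M$. The second condition in (G3) fails with probability at most $L\tau\sqrt n=o(1)$. The sum in (G3) has mean at most $4Lnt$, since $\mathbb E[\chi_{\iota_i}^{-2}(s_i)\mid s_i]\le2$. Thus (G3) fails with probability $o(1)$.

For (G2), first discard the event that two consecutive slacks are both at most $t$. It has probability at most $L^2nt^2=o(1)$. If (G2) fails, there is an $x_0\in\{0,1/M,\dots,(M-1)/M\}$ such that each arc of radius $3/M$ around $x_0+j\theta$, $0\le j\le R$, contains a marked point. These arcs are disjoint by the definition of $R$. The corresponding indices are therefore distinct, and any two differ by at least two.

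For any one such arc $I$,
$$\mathbb P(X_i\in I,\ s_i\le t\mid U_1,\dots,U_{i-1})\le12L^2t/M.$$
Condition successively in time order, and sum over $x_0$ and the indices. For large $n$ the remaining failure probability is at most
$$M(12L^2nt/M)^{R+1}\le M(12L^2\kappa)^{R+1}\le M/n=o(1).$$

**Step 3: the direction of the shift.** Fix $k\le m^*$ and define
$$V_0(x)=\epsilon\lambda\frac{\sqrt{u_k}}k\,\sqrt2\sin2\pi kx,\qquad W(x)=\sum_{j=0}^{R-1}\Big(\prod_{l=0}^ja(x+l\theta)\Big)\nabla V_0(x+j\theta).$$
Put $V=V_0+W$. This function depends on $\omega$, but not on $D$.

Under (G2) we have $W=a\cdot(\nabla V_0+W(\cdot+\theta))$. Equivalently,
$$V(x)=(1-a(x))V_0(x)+a(x)V(x+\theta).\tag{C.4}$$
In particular,
$$\nabla V(X_i)=0\qquad(i\in S).\tag{C.5}$$

Iterating (C.4) and using (G2) shows that $V(x)$ is a convex combination of values of $V_0$. Hence $\|W\|_\infty\le2\|V_0\|_\infty$. By (G3), $W$ is supported on a set of measure at most $4|S|/M\le1/32$. Thus $\|W\|\le\|V_0\|/2$ on $G$. Consider the linear functional
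$$\psi_k(D)=\int_0^1D'(x)\sqrt2\cos2\pi kx\,dx=2\pi k\int_0^1D(x)\sqrt2\sin2\pi kx\,dx.$$
On $G$ it satisfies
$$\psi_k(V)\ge\pi k\|V_0\|=\pi\epsilon\lambda\sqrt{u_k}.\tag{C.6}$$

Put $\beta=\epsilon\lambda\sqrt{\tau/n}$. By (C.2), $\nabla V_0$ is a sinusoid with amplitude at most $C\beta$, and its frequency is $k\le2M$. Leibniz's rule gives
$$\|W^{(l)}\|_\infty\le CR^{l+1}M^l\beta\qquad(0\le l\le d).$$
Since $p>1$, we have $R^2M\sqrt\tau\to0$. It follows that
$$\|\nabla V\|_\infty\le CR\beta,\qquad\|V'\|_\infty\le C\epsilon\lambda/\sqrt n.\tag{C.7}$$

Adding a constant to $D$ changes neither $\ell_D$ nor $\psi_k(D)$, so we identify functions that differ by a constant. The Cameron–Martin norm of $\Pi$ is given by $\|\varphi\|_{\mathbb H}^2=\lambda^{-2}\sum_{j\ne0}|[\varphi]_j|^2/\sigma_{|j|}^2$. We have $\|V_0\|_{\mathbb H}\le\epsilon$ and
$$\|W\|_{\mathbb H}^2\le\frac{Cn}{\lambda^2\tau}\big(\|W\|^2+M^{-2d}\|W^{(d)}\|^2\big)\le C\epsilon^2R^{2d+2}\le C\kappa.$$
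Therefore
$$\|V\|_{\mathbb H}=o(1).\tag{C.8}$$

**Step 4: the likelihood under the two shifts.** We show that, $Q$-almost everywhere on $G$,
$$\sqrt{\ell_{D+V}(\omega)\,\ell_{D-V}(\omega)}\ge(1-o(1))\,\ell_D(\omega).\tag{C.9}$$

By (G1) and (C.7), $\|D'\pm V'\|_\infty\le1/2$, so (C.3) applies to $D\pm V$. Their slacks are $s_i\mp v_i$, where $v_i=V(X_i+\Delta_i)-V(X_i)$. The identity
$$s_i=\int_{X_i+\Delta_i}^{X_i+\theta}f_D-\nabla D(X_i)$$
and (G1) give $|\Delta_i-\theta|\le2(s_i+\tau)$. Hence
$$|v_i|\le|\nabla V(X_i)|+2(s_i+\tau)\|V'\|_\infty.\tag{C.10}$$
We now compare the factors of (C.3).

*The indicators.* For $i\in S$, the bounds (C.5), (C.7), (C.10) and (G3) give
$$|v_i|\le4\tau\|V'\|_\infty\le\tau/\sqrt n\le s_i.$$
All indicators therefore remain equal to one under both shifts.

*The factors $f_D$ and $\tilde w$.* For each such factor, the geometric mean of its two shifted values, divided by its original value, is at least $1-C\|V'\|_\infty^2$. This follows from $f_D\ge3/4$, from $|v_i|\le\|V'\|_\infty$ and from $|(\log\tilde w)''|\le C$. There are fewer than $2n$ such factors, and $n\|V'\|_\infty^2=o(1)$.

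*The factors $\chi_{\iota_i}^2$.* We have $R\beta/t\le(\kappa n\tau)^{-1/2}=o(1)$ and $\tau\|V'\|_\infty\le C\beta$. If $s_i>2t$, then (C.10) gives $|v_i|\le s_i/2$, and the factor is unchanged.

If $s_i\le2t$, then $|v_i|\le CR\beta$. The function $v\mapsto\chi_{\iota_i}(s_i+v)\chi_{\iota_i}(s_i-v)$ is even, and its second derivative is bounded by $C/t^2$. Thus
$$\frac{\chi_{\iota_i}(s_i+v_i)\,\chi_{\iota_i}(s_i-v_i)}{\chi_{\iota_i}^2(s_i)}\ge1-\frac{CR^2\beta^2}{t^2\chi_{\iota_i}^2(s_i)}.$$
By (G3), the subtracted terms sum to at most
$$\frac{CR^2\beta^2n\log n}t=\frac{CR^2\epsilon^2\lambda}\kappa\le C\lambda.$$

A product of non-negative numbers, bounded below by $1-y_i$ with $y_i\ge0$, is at least $1-\sum_i y_i$. This proves (C.9).

**Step 5: conclusion.** For an estimator $\tilde f$, put $\tilde\psi_k=\int_0^1\tilde f(x)\sqrt2\cos2\pi kx\,dx$ and
$$B=\{(D,\omega):|\tilde\psi_k-\psi_k(D)|<\epsilon\lambda\sqrt{u_k}\}.$$
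If $(D,\omega)\in B\cap G$, then (C.6) shows that both points $(D\pm V,\omega)$ lie outside $B$.

Fix $\omega$, so that $V$ is a fixed element of the Cameron–Martin space. The Cameron–Martin formula provides a Gaussian variable $Z_V(D)$ such that, for every measurable $\Phi\ge0$ and either sign,
$$\int\Phi(D)\,\Pi(dD)=\int\Phi(D\pm V)\,e^{\mp Z_V(D)-\|V\|_{\mathbb H}^2/2}\,\Pi(dD).$$
Apply this to $\Phi(D)=\mathbf 1_{B^c}(D,\omega)\ell_D(\omega)$ and average over the two signs. The inequality between arithmetic and geometric means eliminates $Z_V$. Integrating over $\omega$ and using (C.8) and (C.9), we obtain
$$Q(B^c)\ge\iint_{B\cap G}e^{-\|V\|_{\mathbb H}^2/2}\sqrt{\ell_{D+V}\,\ell_{D-V}}\;\Pi(dD)\,d\omega\ge(1-o(1))\,Q(B\cap G).$$
Since $Q(B\cap G)\ge1-o(1)-Q(B^c)$, it follows that $Q(B^c)\ge1/2-o(1)$.

By Step 1, $Q(B^c\cap\{f_D\in\mathcal F\})\ge1/3$ for large $n$ and every $k\le m^*$. Bessel's inequality, (C.2) and Lemma 2.2 now give
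$$\mathcal R_n[\tilde f\mid w]\ge\int_{\{f_D\in\mathcal F\}}\|\tilde f-f_D\|^2\,dQ\ge\frac{\epsilon^2\lambda^2}3\sum_{k\le m^*}u_k\ge c\,\epsilon^2\lambda^2\,\Psi_n(\theta).$$
Since $\epsilon^2\lambda^2=n^{-1/R}(\log n)^{-2\lceil p\rceil-9}$, the proof is complete. ∎

## References

Asin, N. and Johannes, J. (2016). Adaptive non-parametric estimation in the presence of dependence. arXiv:1602.00531.

Chen, X., Wu, W. B. and Yi, Y. (2009). Efficient estimation of copula-based semiparametric Markov models. *Ann. Statist.* 37, 4214–4253.

Comte, F. and Merlevède, F. (2002). Adaptive estimation of the stationary density of discrete and continuous time mixing processes. *ESAIM Probab. Stat.* 6.

Gannaz, I. and Wintenberger, O. (2010). Adaptive density estimation under weak dependence. *ESAIM Probab. Stat.* 14.

Gayraud, G. (1997). Estimation of functionals of density support. *Math. Methods Statist.* 6.

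Herman, M. R. (1979). Sur la conjugaison différentiable des difféomorphismes du cercle à des rotations. *Publ. Math. IHÉS* 49.

Ioffe, D., Shlosman, S. and Velenik, Y. (2002). 2D models of statistical physics with continuous symmetry: the case of singular interactions. *Comm. Math. Phys.* 226.

Johnstone, I. M. and Raimondo, M. (2004). Periodic boxcar deconvolution and Diophantine approximation. *Ann. Statist.* 32.

Korostelev, A. P. and Tsybakov, A. B. (1993). *Minimax Theory of Image Reconstruction*. Springer.

Kuipers, L. and Niederreiter, H. (1974). *Uniform Distribution of Sequences*. Wiley.

Lacour, C. (2008). Nonparametric estimation of the stationary density and the transition density of a Markov chain. *Stochastic Process. Appl.* 118.

Lerasle, M. (2009). Adaptive density estimation of stationary β-mixing and τ-mixing processes. arXiv:0909.0999.

Lindqvist, B. H., Elvebakk, G. and Heggland, K. (2003). The trend-renewal process for statistical analysis of repairable systems. *Technometrics* 45.

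Miłoś, P. and Peled, R. (2015). Delocalization of two-dimensional random surfaces with hard-core constraints. *Comm. Math. Phys.* 340.

Pfister, C.-E. (1981). On the symmetry of the Gibbs states in two dimensional lattice systems. *Comm. Math. Phys.* 79.

Reiß, M. and Selk, L. (2017). Efficient estimation of functionals in nonparametric boundary models. *Bernoulli* 23.

Richthammer, T. (2007). Translation-invariance of two-dimensional Gibbsian point processes. *Comm. Math. Phys.* 274.

Schick, A. and Wefelmeyer, W. (2007). Uniformly root-n consistent density estimators for weakly dependent invertible linear processes. *Ann. Statist.* 35.

Truquet, L. (2016). Root-n consistent estimation of the marginal density in some time series models. arXiv:1610.09272.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Viennet, G. (1997). Inequalities for absolutely regular sequences: application to density estimation. *Probab. Theory Related Fields* 107.
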